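# Similarity preserving compressions of sparse binary data near the entropy limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $p\in(0,1/2)$. A binary vector of dimension $d$ with at most $pd$ ones can be stored in about $H(p)d$ bits, where $H$ is the binary entropy. We ask how close to this limit a binary to binary compression can come while preserving Hamming distance, and answer the question up to doubly logarithmic factors.

Let $\delta\ge 1/d$ be small. We prove that every map, linear or not, from $2^{(H(p)-\delta)d}$ such vectors to $(H(p)+\delta)d$ bits expands or contracts some distance by a factor $\Omega(\log\frac1\delta/\log\log\frac1\delta)$. For $d\ge\mathrm{poly}(1/\delta)$, we give a scheme of this length with factor $O(\log\frac1\delta\,\log\log\frac1\delta)$ on all but a vanishing fraction of the sparse vectors. A second scheme has factor $O(\log^3\frac1\delta)$ on all of them.

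Thus bounded distortion is incompatible with the entropy rate. In particular, the bi-Lipschitz bijection of Benjamini, Cohen and Shinkar between a cube and the Hamming ball of relative radius $1/2$ has no analogue for any fixed smaller relative radius.

## 1 Introduction

Sparse binary data is usually shortened in one of two ways. An entropy coder gives the shortest representation, but similar vectors receive unrelated codewords. A hashing scheme keeps near vectors near and far vectors far, but spends more bits than the data contains. We study whether a single representation can do both jobs.

### 1.1 Examples of similarity preserving compressions

- Kulkarni and Pratap [13] hash the coordinates into buckets and keep the **parity of each bucket**. This never increases a Hamming distance. For $n$ vectors with at most $\psi$ ones, they use $O(\psi^2\log^2 n)$ bits to keep far pairs far, and they ask for better bounds.
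- Hashing each coordinate to several buckets along an **expander** handles all $\psi$-sparse vectors at once. It uses $O(\psi\log(d/\psi))$ bits and has constant distortion after scaling [6, 21].
- Benjamini, Cohen and Shinkar [4] give, for odd $d$, a **bijection** between the vectors with fewer than $d/2$ ones and $\{0,1\}^{d-1}$. It changes distances by a factor of at most $5$ and wastes no bits.

### 1.2 Our focus: compression length close to the entropy

Fix $p\in(0,1/2)$ and write $H=H(p)$. Call a vector in $\{0,1\}^d$ *sparse* if it has at most $pd$ ones. The number of sparse vectors lies between $2^{Hd}/O(d)$ and $2^{Hd}$.

For $G\subseteq\{0,1\}^d$ and $A,B\ge1$, an *$(A,B)$-compression of $G$ of length $N$* is a map $f:G\to\{0,1\}^N$ such that
$$\frac{d_H(x,y)}{B}\le d_H(f(x),f(y))\le A\,d_H(x,y)\qquad\text{for all }x,y\in G.$$
It has *stretch* $K$ if it is a $(K,K)$-compression. We look for the least stretch at length $(H+\delta)d$.

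Linear sparsity is the only regime in which bounded stretch is conceivable. If all $\psi$-sparse vectors are compressed to within twice their entropy, the image has diameter $\Omega(\psi\log(d/\psi))$. The data has diameter at most $2\psi$, so $A=\Omega(\log(d/\psi))$.

### 1.3 Shortcomings of earlier schemes

Expander schemes lose a constant factor in length. Coding long blocks separately approaches the entropy, but needs blocks of length $\mathrm{poly}(1/\delta)$, and one flipped bit may rewrite a whole block.

For linear maps, Gallager's bound [10] forces $A$ to grow as the rate approaches the entropy. That obstruction does not survive nonlinearity. Montanari and Mossel [17] reach the entropy of a dense set of sources with nonlinear encoders that keep near vectors near. What remains is to understand general maps that must also keep far vectors far.

### 1.4 Our contribution

Logarithms are to base $2$. The positive constants $c,C,\delta_0$, and those implicit in asymptotic notation, depend only on $p$.

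#### 1.4.1 A lower bound for every scheme

**Theorem 1.** *Let $1/d\le\delta\le\delta_0$, and let $G$ be a set of at least $2^{(H-\delta)d}$ sparse vectors. Every $(A,B)$-compression of $G$ of length at most $(H+\delta)d$ satisfies*
$$A\cdot\log\Big(AB\log\frac1\delta\Big)\ \ge\ c\log\frac1\delta .$$
*In particular, its stretch is $\Omega(\log\frac1\delta/\log\log\frac1\delta)$.*

Rescaling does not help. A map has *distortion* $D$ if, for some $a>0$, it multiplies every distance by a factor in $[a,aD]$.

**Corollary 2.** *With $\delta$ and $G$ as in Theorem 1, every embedding of $G$ in a cube of dimension at most $(H+\delta)d$ has distortion $\Omega(\log\frac1\delta/\log\log\frac1\delta)$. In particular, embedding the Hamming ball of radius $pd$ in a cube of dimension at most $Hd+d^{0.99}$ requires distortion $\Omega(\log d/\log\log d)$.*

#### 1.4.2 Compression schemes

**Theorem 3.** *Let $\delta\le\delta_0$ and $d\ge\delta^{-C}$. Some set containing all but a $2^{-\sqrt d}$ fraction of the sparse vectors has a compression of length at most $(H+\delta)d$ and stretch $O(\log\frac1\delta\,\log\log\frac1\delta)$.*

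**Theorem 4.** *Let $\delta\le\delta_0$ and $d\ge\delta^{-C}$. The set of all sparse vectors has a compression of length at most $(H+\delta)d$ and stretch $O(\log^3\frac1\delta)$.*

**Remark 1.** For $d\ge\delta^{-C}$, the optimal stretch for almost all sparse vectors is therefore $(\log\frac1\delta)^{1+o(1)}$. For all sparse vectors it is $(\log\frac1\delta)^{\Theta(1)}$.

**Remark 2.** Both schemes are defined on all of $\{0,1\}^d$, and their upper bound on distances holds for every pair. Like the scheme of [13], they have no false negatives.

### 1.5 Comparison with previous work

We know of no earlier superconstant lower bound for general maps in this setting. Wen and Gohari [24] prove converse bounds under the one-sided requirement that near inputs have near codewords. Logarithmic lower bounds are also known for succinct data structures [15, 22] and for history-independent storage allocation [14]. The former count memory probes, including reads. The latter concerns items placed intact in slots. Theorem 1 permits arbitrary coding, with an encoder and decoder that read everything.

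Our lower bound uses averaging over scales and a version of the Friedgut–Kalai–Naor theorem [9]. It also has a step resembling the extraction of a kernel in the sunflower lemma [2]. The obstruction is that zeros and ones carry different amounts of information. This is analogous to the invariants of finitary codings found by Parry [19] and by Harvey and Peres [11].

Our schemes borrow several devices:

- the exchange of fractions of a bit in succinct data structures [8, 20];
- von Neumann's extractor [23];
- the balancers of counting networks [3];
- the use of Hamming syndromes to write many bits with one flip [7].

The packing step in Theorem 4 is a relaxed form of the worker–task problem of [5].

### Potential applications

Theorem 1 applies to any canonical memory representation of sets of size at most $pd$ with redundancy $\delta d$. If an insertion or deletion rewrites $O(1)$ bits, then $B\ge\delta^{-\Omega(1)}$. So some pattern of memory errors is amplified by a factor polynomial in $1/\delta$. Theorem 4 makes both the update cost and this amplification polylogarithmic, for errors that lead to another valid memory state.

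### Organization of the paper

Section 2 collects background. Section 3 proves the lower bound, and Section 4 gives the two schemes. Section 5 lists open questions.

## 2 Background

| Notation | Meaning |
|---|---|
| $N$ | compression length |
| $\lvert x\rvert$, $d_H(x,y)$ | Hamming weight and Hamming distance |
| $\lVert\cdot\rVert$ | Euclidean norm |
| $\mu$ | law of $d$ independent Bernoulli$(p)$ bits |
| $[n]$ | $\{1,\dots,n\}$ |

### 2.1 Probability background

We use the inequalities of Hoeffding and McDiarmid. We also use the Chernoff bound $\Pr[Y\ge a]\le(e\,\mathbb EY/a)^a$ for binomial $Y$ and $a\ge\mathbb EY$.

A function $\Phi$ from $\{0,1\}^d$ to a Hilbert space has Fourier coefficients $\hat\Phi(S)$ with respect to $\mu$; see [18, Chapter 8]. Let $D_i\Phi$ be the value at $x_i=1$ minus the value at $x_i=0$. For $R\subseteq[d]$, put
$$I_R(\Phi)=\sum_S|S\cap R|\,\|\hat\Phi(S)\|^2=p(1-p)\sum_{i\in R}\mathbb E\|D_i\Phi\|^2 .$$

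**Fact 5.** *Let $x\sim\mu$. Obtain $x'$ by resampling each coordinate in $R$ independently with probability $t\le1/2$. If $w=\mathbb E\|\Phi\|^2>0$, then*
$$\mathbb E\langle\Phi(x),\Phi(x')\rangle=\sum_S(1-t)^{|S\cap R|}\|\hat\Phi(S)\|^2\ \ge\ w\,e^{-2tI_R(\Phi)/w}.$$

The inequality is Jensen's.

**Fact 6.** *Fix $a\in(0,1/2]$. Let $Y\sim\mathrm{Bin}(n,a)$ with $n$ large, and let $|j-an|\le an/4$. For every $u$ in the quantile interval $(\Pr[Y<j],\Pr[Y\le j]]$, with $v=\min(u,1-u)$,*
$$\Pr[Y=j]=\Theta\big(v\sqrt{\ln(e/v)/n}\big).$$

To see this, put $z=|j-an|/\sqrt n$. Stirling's formula gives $\Pr[Y=j]=n^{-1/2}e^{-\Theta(z^2)+O(1)}$. Summing the tail using ratios of consecutive binomial probabilities gives $v=\Theta(\sqrt n/(1+z))\Pr[Y=j]$. Hence $\ln(e/v)=\Theta((1+z)^2)$.

### 2.2 Extensions, sorting networks and expanders

**Fact 7** (Kirszbraun [12]). *A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same Lipschitz constant.*

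**Fact 8** ([1]). *There are sorting networks on $n$ inputs of depth $O(\log n)$.*

**Fact 9** ([16]). *For every $n$ and every $s\ge3$ there are $s$ permutation matrices of order $n$ whose average has norm at most $2/\sqrt s$ on vectors of mean zero.*

## 3 A lower bound for compressing sparse binary data

**Some intuition.** We first find a scale at which $f$ resembles a linear map $T$. At that scale, perturb $x$ to $x'$ by turning on a random set $U$ of zeros and turning off a random set $V$ of ones.

Suppose $f$ responds linearly. Then the $N$-bit word $f(x)+TU$ locates $x$ approximately, and together with $V$ it determines $x'$. The set $U$ can now be described as a subset of the *ones* of $x'$, although it was drawn from the *zeros* of $x$. Ones are rarer than zeros, so this description is too short.

The difficulty is that a small constant fraction of the flips behave nonlinearly, and describing their effect costs too much. Lemma 12 shows that almost all of this nonlinearity disappears with a probability that is not too small.

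**Setup.** Put $k=\log(1/\delta)$ and $\Lambda=(ABk)^2$. Suppose, for a contradiction, that
$$A\log\Lambda\le\eta k,\tag{1}$$
where $\eta\le1/100$ is a small constant chosen at the end. Constants in $O(\cdot)$ do not depend on $\eta$, and $o(\cdot)$ refers to $\delta\to0$. Note that $k^2\le\Lambda\le\delta^{-\eta}$ and $N\le d$.

Every sparse $x$ has $\mu(x)\ge2^{-Hd}$. Remove from $G$ the vectors with $\mu(x)>2^{-(H-2\delta)d}$. Since $\delta d\ge1$, this removes at most half of $G$, and leaves $\mu(G)\ge2^{-2\delta d}$.

For $x\in\{0,1\}^d$, let $\bar x$ be a nearest point of $G$, and let $\Delta(x)=d_H(x,\bar x)$. McDiarmid's inequality gives $\mu(G)\le\exp(-2(\mathbb E\Delta)^2/d)$. Also, one flip changes $\mu$ by a factor of at most $1/p$. Therefore
$$\mathbb E\Delta\le\sqrt\delta\,d,\qquad \mu(x)\le2^{-(H-2\delta)d}p^{-\Delta(x)}.\tag{2}$$

By Fact 7, followed by projection onto $[0,1]^N$, the map $f$ extends to $F:\{0,1\}^d\to[0,1]^N$ with
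$$\|F(x)-F(y)\|^2\le A\,d_H(x,y).\tag{3}$$
In particular, $I_R(F)\le A|R|/4$ for every $R$.

### 3.1 A scale at which the compression is nearly linear

Given $R\subseteq[d]$, write $F=F_{\rm low}+F_{\rm mid}+F_{\rm high}$. The three parts collect the Fourier terms with $|S\cap R|\le1$, with $2\le|S\cap R|\le\Lambda^5$, and with $|S\cap R|>\Lambda^5$.

**Lemma 10.** *There is a set $R$ of size $m\ge\delta^{1/4}d/2$ with $I_R(F_{\rm mid})\le200\eta m$.*

*Proof.* Let $\ell=\lfloor k/(20\log\Lambda)\rfloor$. By (1), $\ell\ge A/(40\eta)$. Consider the rates $\tau=\Lambda^{-5i}$ for $i\in[\ell]$, all of which are at least $\delta^{1/4}$. Let $R$ contain each coordinate independently with probability $\tau$.

For $|S|=s\ge1$, the expected coefficient of $\|\hat F(S)\|^2$ in $I_R(F_{\rm mid})$ is
$$s\tau\Pr[2\le Y+1\le\Lambda^5],\qquad Y\sim\mathrm{Bin}(s-1,\tau).$$
Since $\mathbb EY\le s\tau$ and $\mathbb E[1/(Y+1)]\le1/(s\tau)$, this probability is at most $\min\{1,s\tau,\Lambda^5/(s\tau)\}$. These bounds sum to at most $5$ over the $\ell$ rates. So for some rate,
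$$\mathbb E\,I_R(F_{\rm mid})\le5\tau I_{[d]}(F)/\ell\le50\eta\tau d.$$
With probability at least $1/2$ we have $I_R(F_{\rm mid})\le100\eta\tau d$. With probability $1-o(1)$ we have $|R|\ge\tau d/2$. ∎

Fix this $R$, and set
$$t=\Lambda^{-3},\qquad r=tm,\qquad q=r/\Lambda .$$
We will resample about $r$ coordinates and tolerate about $q$ errors. For small $\delta$ we have $q\ge\delta^{1/3}d$, so $A$ and $A\sqrt\delta\,d$ are both $o(q)$. Also $\mathbb E\|F_{\rm high}\|^2\le Am/\Lambda^5=o(q)$.

Define $\omega(x)=\|F_{\rm high}(x)\|+\sqrt{A\Delta(x)}$. By (2) and (3),
$$\|F_{\rm low}(x)+F_{\rm mid}(x)-f(\bar x)\|\le\omega(x),\qquad\mathbb E\,\omega^2=o(q).\tag{4}$$

We can write
$$F_{\rm low}(x)=F_0(x)+\sum_{i\in R}(x_i-p)M_i(x),$$
where $F_0$ and the $M_i$ depend only on the coordinates outside $R$. The vector $M_i$ is the average of $D_iF$ over the coordinates in $R$, so $\|M_i\|^2\le A$.

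Let $T_i(x)$ be $M_i(x)$ with each entry rounded to a nearest integer. It has at most $4A$ nonzero entries. Call $i\in R$ *clean at $x$* if $\|M_i(x)-T_i(x)\|_\infty\le1/4$.

**Lemma 11.**

(a) *$\mathbb E\sum_{i\in R}\|M_i-T_i\|^2=O(\eta m)$. Hence the expected number of coordinates of $R$ that are not clean is $O(\eta m)$.*

(b) *For all $x,z$, at most $O(A\,d_H(x,z))$ coordinates $i$ are clean at $x$ and have $T_i(z)\ne T_i(x)$.*

*Proof.* (a) Fix the coordinates outside $R$ and an output position $j$. Let $L$ be the $j$-th entry of $F_{\rm low}$, and put $\sigma^2=p(1-p)\sum_i(M_{ij}-T_{ij})^2$. Then $\sigma^2\le\mathrm{Var}\,L\le1/4$.

Using $1-\cos2\pi s\ge8\,\mathrm{dist}(s,\mathbb Z)^2$, we get
$$\big|\mathbb E\,e^{2\pi\sqrt{-1}L}\big|^2=\prod_i\big(1-2p(1-p)(1-\cos2\pi M_{ij})\big)\le e^{-16\sigma^2}.$$
Therefore
$$1-2\pi^2\,\mathbb E\,\mathrm{dist}(L,\mathbb Z)^2\le\mathbb E\cos2\pi L\le e^{-8\sigma^2}\le1-3\sigma^2,$$
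and so $\sigma^2\le7\,\mathbb E\,\mathrm{dist}(L,\mathbb Z)^2$.

Sum over $j$ and average over the outside coordinates. Since $f(\bar x)$ is an integer vector, (4) bounds the result by $14(\mathbb E\|F_{\rm mid}\|^2+\mathbb E\omega^2)=O(\eta m)$.

(b) Fix the outside coordinates first as in $x$ and then as in $z$. By (3), the difference of the two restrictions of $F$ has squared norm at most $A\,d_H(x,z)$ everywhere. Bessel's inequality gives
$$p(1-p)\sum_i\|M_i(x)-M_i(z)\|^2\le A\,d_H(x,z).$$
Every coordinate counted in (b) has $\|M_i(x)-M_i(z)\|\ge1/4$. ∎

### 3.2 Linear pairs are not too rare

Draw $(x,x')$ as in Fact 5. The two vectors agree outside $R$, so they have the same $T_i$ and the same clean coordinates. Call the pair *linear* if:

1. $\Delta(x)\le4q$ and $\Delta(x')\le4q$;
2. $x$ and $x'$ differ only in clean coordinates;
3. $f(\bar x')$ and $f(\bar x)+\sum_{i\in R}(x'_i-x_i)T_i(x)$ differ in at most $72q$ positions.

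**Lemma 12.** *The pair is linear with probability at least $\frac12e^{-O(\eta r)}$.*

*Proof.* We construct vectors $\Psi(x)$ of norm at most $1$ that vary slowly with $x$, and are orthogonal unless the pair is linear.

Define $W(x)\in\mathbb R^{N+m}$ as follows. Its first $N$ entries are
$$F_{\rm low}(x)+F_{\rm mid}(x)-\sum_{i\in R}x_iT_i(x).$$
Its last $m$ entries are $x_i\cdot\mathbf 1[i\text{ is not clean at }x]$ for $i\in R$. Lemmas 10 and 11(a) give $I_R(W)=O(\eta m)$.

Let $(\mathbf e_n)_{n\in\mathbb Z}$ be orthonormal. Define a unit vector $\phi(s)$ for each real $s$. It equals $\mathbf e_n$ when $|s-n|\le1/3$, and it rotates at constant speed from $\mathbf e_n$ to $\mathbf e_{n+1}$ on $[n+\frac13,n+\frac23]$. This map is $5$-Lipschitz, and its values have nonnegative inner products.

Put $\Psi_0(x)=\bigotimes_j\phi(W_j(x))$. Since $1-\prod a_j\le\sum(1-a_j)$ for $a_j\in[0,1]$,
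$$\|\Psi_0(x)-\Psi_0(y)\|^2\le25\|W(x)-W(y)\|^2 .$$

Let $\chi(x)$ be $2-\omega(x)/\sqrt q$, clipped to $[0,1]$. We have $|D_i\omega|^2\le2\|D_iF_{\rm high}\|^2+2A$, so $I_R(\chi)=O(Am/q)=o(m)$. By (4), $\mathbb E\chi^2\ge1/2$.

Now set $\Psi=\chi\Psi_0$. Then $I_R(\Psi)\le2I_R(\chi)+2I_R(\Psi_0)=O(\eta m)$, and Fact 5 gives
$$\Pr\big[\langle\Psi(x),\Psi(x')\rangle\ne0\big]\ge\mathbb E\langle\Psi(x),\Psi(x')\rangle\ge\tfrac12e^{-O(\eta r)}.$$

Suppose the inner product is nonzero. Then $\omega(x),\omega(x')\le2\sqrt q$, which gives condition 1. The last $m$ entries of $W(x)$ and $W(x')$ are integers and must agree, which gives condition 2.

By (4), the integer vector $a(x)=f(\bar x)-\sum_ix_iT_i(x)$ is within Euclidean distance $2\sqrt q$ of the first $N$ entries of $W(x)$. So $\phi(W_j(x))=\mathbf e_{a_j(x)}$ for all but $36q$ positions $j\le N$. The same holds for $x'$. At every remaining position, non-orthogonality forces $a_j(x)=a_j(x')$. This is condition 3. ∎

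### 3.3 Linear pairs have short descriptions

**Lemma 13.** *For small $\delta$, the pair is linear with probability at most $e^{-p(1-2p)r/2}$.*

*Proof.* Let $U$ be the set of coordinates that change from $0$ to $1$, and let $V$ be the set that change from $1$ to $0$. Given $x$, each zero in $R$ joins $U$ with probability $tp$, and each one in $R$ joins $V$ with probability $t(1-p)$, all independently.

Write $T_S(x)=\sum_{i\in S}T_i(x)\bmod2$. For each $\gamma\in\{0,1\}^N$, fix a vector $z(\gamma)\in G$ whose image is nearest to $\gamma$. Let $\xi>0$ be a small constant depending only on $p$.

*Removing the coordinates that mislead the decoder.* Given $x$ and $U$, start with $S=\emptyset$ and repeat the following round.

- Put $\gamma=f(\bar x)\oplus T_{U\cup S}(x)$ and $z=z(\gamma)$.
- Let $J$ be the set of coordinates $i$ that are clean at $x$ and have $z_i\ne x_i$ or $T_i(z)\ne T_i(x)$.
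- Abort if $|J|>\Lambda r$, or if at least $7\Lambda$ rounds have been completed.
- Inspect $V\cap J$. Stop if $|(V\cap J)\setminus S|\le q$. Otherwise add $V\cap J$ to $S$.

At most $8\Lambda^2r=8m/\Lambda$ coordinates are inspected. Given the past, each newly inspected coordinate lies in $V$ with probability at most $t$. So the final $|S|$ is dominated by a binomial variable of mean at most $8r/\Lambda$.

Call the pair *regular* if $|S|\le\xi r$, if $|U|+|V|\le6r$, and if the number of ones of $x$ in $R$ is within $\xi m$ of $pm$. By the Chernoff and Hoeffding bounds, each condition fails with probability at most $e^{-r}$.

For a linear regular pair the procedure does not abort. In every round $d_H(\gamma,f(\bar x))\le24Ar$, so $d_H(f(z),f(\bar x))\le48Ar$. Hence
$$d_H(z,x)\le48ABr+4q\le52ABr=o(m).\tag{5}$$
Lemma 11(b) then gives $|J|=O(A^2Br)\le\Lambda r$. Every round that does not stop adds more than $q$ elements of $V$, so there are at most $6\Lambda$ such rounds.

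*The description.* Take the final values of $\gamma,z,J,S$, and let $V_0=V\setminus(J\cup S)$. Every $i\in V_0$ has $z_i=1$ and $T_i(z)=T_i(x)$. At most $q$ elements of $V$ lie outside $V_0\cup S$. By condition 3,
$$d_H\big(f(\bar x'),\ \gamma\oplus T_{V_0}(z)\big)\le76Aq.$$
A linear regular pair is therefore determined by the following data, in this order.

- (i) The word $\gamma$, which determines $z$.
- (ii) The set $V_0$, a subset of the ones of $z$ in $R$.
- (iii) At most $76Aq$ corrections giving $f(\bar x')$, and hence $\bar x'$; then at most $4q$ corrections giving $x'$.
- (iv) The set $U$, a subset of the ones of $x'$ in $R$.
- (v) The set $V\setminus V_0\subseteq R$, of size at most $2\xi r$.

By (5) and regularity, each of $z$ and $x'$ has at most $(p+2\xi)m$ ones in $R$.

*Summing the probabilities.* Suppose $x$ has $m_0$ zeros and $m_1$ ones in $R$. The probability of the pair is
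$$\mu(x)\,(tp)^{|U|}\,(t(1-p))^{|V|}\,(1-tp)^{m_0-|U|}\,(1-t(1-p))^{m_1-|V|}.$$
For a linear regular pair, (2) bounds this by
$$2^{-Hd}\,e^{(-2p(1-p)+\xi+o(1))r}\cdot(t(1-p))^{|V_0|}\cdot(tp)^{|U|}\cdot t^{|V\setminus V_0|}.$$
We sum over the descriptions, attaching the last three factors to items (ii), (iv) and (v).

- Item (i) contributes $2^N\le2^{Hd}e^{o(r)}$.
- Item (ii) contributes at most $(1+t(1-p))^{(p+2\xi)m}\le e^{(1-p)(p+2\xi)r}$.
- Item (iii) contributes $\exp(O(Aq\log(d/q)))=\exp(O(Akr/\Lambda))=e^{o(r)}$.
- Item (iv) contributes at most $e^{p(p+2\xi)r}$.
- Item (v) contributes at most $\sum_{j\le2\xi r}r^j/j!\le(e/(2\xi))^{2\xi r}$.

Since $-2p(1-p)+p(1-p)+p^2=-p(1-2p)$, the total is at most
$$\exp\Big(\big(-p(1-2p)+O(\xi\log(1/\xi))+o(1)\big)r\Big).$$
Choose $\xi$ so that the middle term is at most $p(1-2p)/4$, and add $3e^{-r}$ for the pairs that are not regular. ∎

**Proof of Theorem 1.** We have $r\to\infty$ as $\delta\to0$. If $\eta$ is small enough in terms of $p$, Lemmas 12 and 13 contradict each other for all small $\delta$. So (1) fails, and the theorem holds with $c=\eta/2$. ∎

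**Proof of Corollary 2.** Both $G$ and its image have $2^{\Omega(d)}$ elements and lie in cubes of dimension at most $d$. So both have diameter $\Theta(d)$. If all distances are multiplied by factors in $[a,aD]$, then $a=O(1)$ and $aD=\Omega(1)$. The map thus has stretch $O(D)$, and Theorem 1 applies. For the ball, take $\delta=d^{-0.01}$. ∎

## 4 Compression schemes for sparse binary data

In this section $k=\lceil C_0\log(1/\delta)\rceil$ and $b=2C_1k$. We choose the large integer $C_1$ first, then $C_0$, and then the exponent $C$ in $d\ge\delta^{-C}$. Put
$$P(w)=\binom bwp^w(1-p)^{b-w},\qquad\theta=\log\frac{1-p}p .$$

**Some intuition.** Cut the vector into blocks of length $b$. We have
$$\log\binom bw=\log P(w)+Hb+\theta(w-pb).\tag{6}$$
So a block of weight $w$ needs $\theta(w-pb)$ bits more than its average share. We move this surplus through a network of depth $k$, in which changing one weight disturbs only one path. Whatever fails to fit is written to a long and very sparse vector, the *spill*. Finally we shorten the spill by taking parities of buckets.

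### 4.1 Two tools

The first tool is the standard expander form of parity hashing [21].

**Lemma 14.** *Fix $\alpha>0$, and let $n_1\le2^{O(k)}d$ and $n_2=\lceil2^{-\alpha k/2}d\rceil$. For large $k$ there is a linear map $Q:\mathbb F_2^{n_1}\to\mathbb F_2^{n_2}$ with $|Qv|=O(|v|)$ for all $v$, and $|Qv|\ge|v|$ whenever $|v|\le4\cdot2^{-\alpha k}d$.*

*Proof.* Add each coordinate to $s$ independent random buckets, where $s$ is a large constant. Fix a support of size $j\le4\cdot2^{-\alpha k}d$, and put $u=n_2/j\ge2^{\alpha k/2}/4$.

If at most $sj/4$ of the $sj$ choices repeat an earlier bucket, then at least $sj/2$ buckets are hit exactly once. More repeats occur with probability at most $2^{sj}(s/u)^{sj/4}$. There are at most $(en_1/j)^j\le u^{O(j)}$ supports of size $j$. For large $s$, and then large $k$, the product of these bounds is at most $4^{-j}$. Sum over $j\ge1$. ∎

The second tool moves a non-integer number of bits along the edges of a graph.

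**Definition 15** (Exchange). Take a simple graph of maximum degree at most $12$, with real flows $\varphi(a,a')=-\varphi(a',a)\in[-k,k]$ on its edges. Give the arc from $a$ to $a'$ an alphabet of size $\lceil2^{2k+\varphi(a,a')/2}\rceil$.

Each node $a$ holds a *word* in $[X_a]$. It writes the word in mixed radix as one symbol for each outgoing arc and a remainder in $[\lceil X_a/\Pi_a\rceil]$. Here $\Pi_a$ is the product of its outgoing alphabet sizes. It sends out the symbols, and combines its remainder and the symbols it receives into an *index* in $[Z_a]$, where $Z_a$ is the product of their ranges.

The *parameters* of $a$ are $X_a$ and the flows on its edges. Write $\mathrm{out}(a)=\sum_{a'}\varphi(a,a')$. Call a random element of $[X]$ *flat* if each value has probability at most $(1+O(2^{-k}))/X$.

**Lemma 16.**

(a) *The index of $a$ is determined by the words and parameters of $a$ and its neighbours. The word of $a$ is determined by the indices and parameters of the same nodes.*

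(b) *If $X_a\ge2^{31k}$, then $Z_a=(1\pm O(2^{-k}))X_a2^{-\mathrm{out}(a)}$.*

(c) *If the words of $a$ and its neighbours are independent and flat, each with range at least $2^{31k}$, then the index of $a$ is flat.*

*Proof.* Part (a) follows from the definition. Since $\Pi_a\le2^{30k+1}$, each ceiling costs a factor $1+O(2^{-k})$, which gives (b).

In (c), each word is injected into a product set only $1+O(2^{-k})$ times larger than its range. So each of its components is flat. The components of the index of $a$ come from different words, and are therefore independent. ∎

### 4.2 A scheme for almost all sparse vectors

Group the blocks into *batches* of $8^k$ blocks. Fewer than $b8^k$ coordinates are left over, and these are copied to the output. All batches are encoded in the same way.

**Blocks and pools.** Split a block into $b/2$ pairs, and call a pair *mixed* if it is $01$ or $10$. The *pool* of the block consists of the first bits of its first $93k$ mixed pairs. If there are fewer mixed pairs, pad the pool with zeros and call the block *poor*. Replacing the pairs used by $01$ gives the *skeleton* of the block. Two blocks with the same skeleton differ in twice as many positions as their pools.

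Call a weight $w$ *central* if $|w-pb|\le k$. For large $C_1$, we have $P(w)\ge2^{-k}$ whenever $|w-pb|\le k+1$, and a random block is poor with probability at most $2^{-100k}$.

Let $X(w)$ be the number of skeletons of weight $w$. For central $w$, at most $2^{-99k}\binom bw$ of them come from poor blocks. Hence
$$X(w)=(1\pm O(2^{-k}))\binom bw2^{-93k}\ge2^{31k}.\tag{7}$$

Let $h=Hb-93k$. The $i$-th block of the batch receives a *header* of $h_i=\lfloor ih\rfloor-\lfloor(i-1)h\rfloor$ output bits.

**Lemma 17.** *The cube $\{0,1\}^{h_i}$ can be partitioned into classes $\mathcal C_w$, one for each central $w$, with $|\mathcal C_w|\ge P(w)2^{h_i}-1$, so that the class label is an $O(1)$-Lipschitz function on the cube.*

*Proof.* Order the strings by weight. Give the $j$-th string the label $w$ whose quantile interval for $\mathrm{Bin}(b,p)$ contains $j/2^{h_i}$. Then replace the label by the nearest central value. The size bound is immediate.

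The weight layers of the cube correspond to the quantile intervals of $\mathrm{Bin}(h_i,1/2)$. The interval of a central $w$ lies in $[2^{-k},1-2^{-k}]$. For large $C_1$, Hoeffding's inequality shows that any layer meeting it has weight within $h_i/8$ of $h_i/2$.

Apply Fact 6 at a common point of the two intervals. Since $h_i=\Theta(b)$, their lengths are comparable. So each layer meets $O(1)$ central intervals. Adjacent strings lie in adjacent layers, so their labels differ by $O(1)$. ∎

**The network.** Place the blocks of a batch, in order, at the leaves of a complete $8$-ary tree of height $k$. A node of *level* $l$ is a pair $(v,s)$, where $v$ is a tree vertex of height $l$ and $s\in\{0,1,2,3\}^l$. For $l<k$, join $(v,s)$ to the four nodes $(\mathrm{parent}(v),sj)$ with $0\le j\le3$. Level $l$ has $8^k2^{-l}$ nodes, and all degrees are at most $12$. We call the nodes of level $0$ *leaves* and the others *inner nodes*.

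The *count* of a leaf is the weight of its block. A node with count $n$ puts the count $n_e=\lfloor(n+j)/4\rfloor$ on its $j$-th upward edge $e$. These four numbers sum to $n$. The count of an inner node is the sum of the counts on its eight downward edges. Changing one weight by $1$ changes one edge count per level, each by $1$.

For an upward edge $e$ of a level-$l$ node $(v,s)$, define
$$\varphi^*_e=\theta\,(n_e-\mathbb E_\mu n_e)+4^{-l-1}\sum_{i\text{ below }v}(h-h_i).$$
The last sum has absolute value at most $1$. The flow $\varphi^*$ is conserved at levels $1,\dots,k-1$. A leaf $i$ of weight $w$ has net outflow $\theta(w-pb)+h-h_i$. The actual upward flow $\varphi_e$ is $\varphi^*_e$ clipped to $[-k,k]$.

**The words.** The word of a leaf is the rank of its skeleton in $[X(w)]$.

For the inner nodes, cut each pool into three packets of $31k$ bits. A node of level $l\ge1$ owns $2^\lambda$ packets from its batch, where $\lambda=\lceil l/4\rceil$. There are enough packets for disjoint ownership, since $\sum_{l\ge1}2^{\lceil l/4\rceil-l}<3$.

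The word of the node has $31k$ bits. It is the concatenation of $\lceil31k/\lambda\rceil$ Hamming syndromes of disjoint groups of its pool bits. Each syndrome has $\lambda$ bits and is computed from $2^\lambda-1$ pool bits, except that the last may use a shorter Hamming code.

Any change to a Hamming syndrome can be made by one flip. So the word can be replaced by any other word by adding a *mask* of weight $O(k/l)$ to the pool bits. The mask depends only on the old and new words.

**Definition 18** (Flow Compression Scheme). Perform the exchange of Definition 15.

- The *output set* of an inner node is $\{0,1\}^{31k}$. That of a leaf of weight $w$ is $\mathcal C_{w^\circ}$, where $w^\circ$ is the central value nearest to $w$.
- A node with index $j$ outputs the $j$-th element of its output set. If there is no such element, it outputs the first element and *spills*.
- The *main output* consists of the leaf outputs, used as headers, and the pools, masked so that each inner node's word becomes its output.
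- The *spill* has a field of $2^{O(k)}$ bits for each node. This field is the $j$-th unit vector if the node spills, and zero otherwise. For each leaf, the spill also records the positive and negative parts of $w-w^\circ$ in unary.

Let $g(x)$ be the main output followed by the spill.

**Lemma 19.** *The map $g$ has stretch $O(k\log k)$ on all of $\{0,1\}^d$.*

*Proof.* Flip one input bit. This changes one skeleton, one pool, the words of at most three inner nodes, and at most one flow per level. By Lemma 16(a), it affects $O(1)$ nodes per level. An affected leaf changes $O(k)$ output bits. An affected node of level $l\ge1$ changes $O(k/l)$ mask bits and at most two spill bits. The total is
$$O\Big(k+\sum_{l=1}^k\frac kl\Big)=O(k\log k).$$
The triangle inequality extends this bound to all pairs.

Conversely, let $E=d_H(g(x),g(y))$. The indices differ at no more than $E$ nodes. By Lemma 17 and the unary fields, the absolute differences between block weights sum to $O(E)$. So the parameters differ at $O(E)$ nodes per level. By Lemma 16(a), so do the words.

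The original pools therefore differ in at most $E+\sum_lO(Ek/l)=O(Ek\log k)$ bits. The skeletons differ in $O(E)$ blocks, each of length $O(k)$. Hence $d_H(x,y)=O(Ek\log k)$. ∎

**Lemma 20.** *For $x\sim\mu$, the expected weight of the spill is at most $2^{-\alpha k}d$, where $\alpha>0$ depends only on $p$ and $C_1$.*

*Proof.* For a random variable $Y$, let $\sigma(Y)$ be the least $\sigma$ such that $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2\sigma^2/2}$ for all real $s$. This is a seminorm, and its square is subadditive over independent sums.

Let $\sigma_l$ be its largest value over the node counts of level $l$. Then $\sigma_0\le\sqrt b/2$. Rounding adds at most $1/2$, and the eight counts entering a node depend on disjoint sets of blocks. So
$$\sigma_{l+1}\le\sqrt8\,(\sigma_l/4+1/2).$$
Thus $\sigma_l=O(\sqrt k)$ at every level, and each flow is clipped with probability $2^{-\Omega(k)}$. Likewise, each weight is non-central with probability $2^{-\Omega(k)}$.

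Fix a node $a$ below level $k$. With probability $1-2^{-\Omega(k)}$, all of the following hold:

- no block of the batch is poor;
- no flow at $a$ is clipped;
- every leaf among $a$ and its neighbours has central weight.

Condition on this event and on all the weights. The skeletons and pool bits are now independent. The pool bits are uniform, and each skeleton is uniform among the non-poor skeletons of its weight. By (7) and Lemma 16(c), the index of $a$ is flat.

If $a$ is an inner node, Lemma 16(b) gives $Z_a\le(1+O(2^{-k}))2^{31k}$. If $a$ is the $i$-th leaf, (6) and (7) give $Z_a\le(1+O(2^{-k}))P(w)2^{h_i}$, and $P(w)2^{h_i}\ge2^k$. In both cases $a$ spills with conditional probability $O(2^{-k})$.

There are at most two nodes per block, and only $2^{-k}$ nodes of level $k$ per block. The unary fields have expected weight at most $b\,2^{-\Omega(k)}$ per block. Adding these contributions proves the lemma. ∎

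**Proof of Theorem 3.** Let $G_0$ be the set of vectors whose spill has weight at most $2\cdot2^{-\alpha k}d$. The batches are independent, and each contributes at most $2^{O(k)}$ to this weight. Hoeffding's inequality gives $1-\mu(G_0)\le\exp(-2^{-O(k)}d)$.

Every sparse vector has measure at least $2^{-Hd}$. So the fraction of sparse vectors outside $G_0$ is at most $O(d)\exp(-2^{-O(k)}d)$. For large $C$, this is at most $2^{-\sqrt d}$.

Let $f(x)$ be the main output followed by the image of the spill under the map $Q$ of Lemma 14. By Lemmas 14 and 19, $f$ has stretch $O(k\log k)$ on $G_0$. Its length is at most
$$Hd+b8^k+\lceil2^{-\alpha k/2}d\rceil\le(H+\delta)d,$$
once $C_0$ and then $C$ are large enough. ∎

### 4.3 A scheme for all sparse vectors

An arbitrary sparse vector may have large regions of atypical density. We therefore round every block to a whole number of bits, and then pack these bits globally.

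**Proof of Theorem 4.** *Headers.* Let $\pi_w=p^w(1-p)^{b-w}$. Choose disjoint classes in $\{0,1\}^{2k}$ of sizes $\lceil(1-2^{-k})2^{2k}P(w)\rceil$, for $0\le w\le b$. They fit because $b+1\le2^k$.

Encode a block of weight $w$ injectively as a header from class $w$ and a word in a range of size $\lceil(1+2^{1-k})2^{-2k}/\pi_w\rceil$. The product of the two sizes is at least $\binom bw$. For large $C_1$, the range is at least $2^{31k}$.

*Rounding.* Place the blocks at the vertices of complete binary trees with $2^k-1$ vertices each, and copy the leftover coordinates. For a vertex $v$ of weight $w$, put
$$\ell_v=\log(1/\pi_w)-2k+2^{-k/2}.$$
Let the flow from $v$ to its parent be the fractional part of the sum of $\ell_u$ over the subtree of $v$. Perform the exchange.

By Lemma 16(b), the index of $v$ fits in $L_v=\lceil\ell_v-\mathrm{out}(v)\rceil=O(k)$ bits. The ceiling has an effect only at roots. A sparse vector has $\log(1/\mu(x))\le Hd$. So if there are $M$ blocks, then
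$$\sum_vL_v\le L^*:=Hd-2kM+O(2^{-k/2}d).$$

*Packing.* Give each block the same number $O(k)$ of cells. Its first $L_v$ cells are *full* and hold its index. The others are *empty* and hold $0$. Adding empty cells if necessary, arrange the $n=O(d)$ cells in bins of size $\beta=2^{4k}$, with $n\ge2L^*$.

Take $s=2^{3k}$ permutations of the bins from Fact 9, and route the cells in three steps.

1. Sort each bin by the network of Fact 8, with full cells first. A comparator swaps only when an empty cell precedes a full one.
2. Send the $j$-th cell of each bin to position $j$ of the bin given by permutation number $j\bmod s$.
3. Sort each bin again.

After step 2, the number of full cells in a bin is at most $s$ plus the average load of its $s$ source bins. By Fact 9 and Chebyshev's inequality, this average exceeds the mean load by more than $2^{-k}\beta$ for at most a $4\cdot2^{-k}$ fraction of the bins.

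The main output consists of the headers and the first $\lceil(L^*/n+2^{1-k})\beta\rceil$ cells of each bin. The remaining cells form the spill. For every sparse vector, the spill has weight $O(2^{-k}d)$. Shorten it using Lemma 14 with $\alpha=1/2$. The total length is
$$Hd+O(2^{-k/4}d)+b2^k\le(H+\delta)d.$$

*Stretch.* Suppose two patterns of full cells differ in one cell. Comparators are monotone and preserve the number of full cells, so the patterns differ in one cell after every layer. At most one comparator per layer acts differently. The two routings therefore differ on $O(k)$ cells.

Changing one block changes at most $k$ flows. It changes the block's own length by $O(k)$ and each ancestor's length by $O(1)$. So it changes the routing of $O(k^2)$ cells. It also changes $O(k)$ indices, each of $O(k)$ bits. The output thus changes in $O(k^2)$ bits.

Conversely, suppose the main outputs and spills of two vectors differ in $E$ bits. At most $E$ weights differ. So $O(Ek)$ flows differ, and the routings differ on $O(Ek^2)$ cells. Hence $O(Ek^2)$ indices differ. By Lemma 16(a), $O(Ek^2)$ blocks differ, and the vectors are at distance $O(Ek^3)$.

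On sparse vectors, Lemma 14 changes both bounds only by constant factors. ∎

## 5 Conclusion and open questions

For every fixed density $p\in(0,1/2)$, preserving Hamming distance within a constant factor costs a positive fraction of a bit per coordinate above the entropy. For almost all sparse vectors, and dimension at least polynomial in $1/\delta$, reducing this cost to $\delta$ takes stretch $(\log\frac1\delta)^{1+o(1)}$. The following questions remain.

- Theorems 1 and 3 differ by a factor $(\log\log\frac1\delta)^2$. What is the exact order?
- Can the stretch of Theorem 3 be achieved for every sparse vector?
- For scale-free distortion on almost all sparse vectors, our results place the exponent of $\log\frac1\delta$ between $1$ and $2$. What is its value?
- How does the trade-off change when $p$ tends to $0$ or to $1/2$ with $d$?
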